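# Rounding and tightness of the relaxed likelihood over multiple deletion channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Srinivasavaradhan, Du, Diggavi and Fragouli proposed to decode $t$ traces of a length-$n$ binary string by maximizing a product of relaxed binomial coefficients over $[0,1]^n$ and rounding. Their relaxation is tight for one trace, and was offered as a heuristic for several. We analyze its global maximizers for a fixed deletion probability $\delta\in(0,1)$, and show that with high probability: 1. For a uniformly random input, fixed $t$ and large $n$, rounding has edit error rate $O(t^{-c})$ for a constant $c>0$; 2. If some algorithm reconstructs every input from $T$ traces, then rounding does so from $O(n^3T^2\log(nT))$ traces, hence from quasipolynomially many; 3. For a uniformly random input, tightness has a threshold at $\delta=1/2$. Below it, the input is the unique maximizer for all $t$ beyond a polynomial in $n$. Above it, there are still exponentially large $t$ at which no maximizer is binary. From a recent lower bound we also deduce that some inputs give $2^{n^{1-o(1)}}$ local maxima once $t\ge n^8$. We do not address how to compute a global maximizer.

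**Index Terms**—Deletion channels, Trace reconstruction, Maximum likelihood, Continuous relaxation, Phase transition

## I. Introduction

Trace reconstruction [2] asks for a string $x\in\{0,1\}^n$ given independent *traces* $Y^1,\dots,Y^t$, each obtained by deleting every symbol of $x$ independently with probability $\delta$. The likelihood of a trace $y$ is proportional to $\binom{x}{y}$, the number of occurrences of $y$ as a subsequence of $x$.

Srinivasavaradhan et al. [1] extended this quantity to $p\in[0,1]^n$ by setting $\mathbf F(p,y)=\mathbb E_{Z\sim p}\binom Zy$, where the $Z_i\sim\mathrm{Ber}(p_i)$ are independent. They proved that $\mathbf F(\cdot,y)$ always has a binary maximizer. For several traces they proposed gradient ascent on the *relaxed likelihood*
$$\mathbf L_t(p)=\prod_{j=1}^t\mathbf F(p,Y^j),$$
followed by rounding. This method had the best edit error rate in their experiments, which they left unexplained.

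The function $\mathbf L_t$ treats each trace as if it came from a fresh input $Z$, so fractional points can beat every string. For $n=3$ and the traces $0$ and $1$, its maximum is $9/4$ on the cube and $2$ on the vertices. The model is also hard to learn: estimating a general $p$ to constant $\ell_\infty$ accuracy takes $2^{\Omega(\sqrt n)}$ traces [3], whereas quasipolynomially many suffice for strings [4]. It is therefore unclear how much the relaxation loses.

**Problem formulation.** Fix $\delta\in(0,1)$. A *maximizer* is a global maximizer of $\mathbf L_t$ on $[0,1]^n$. The *rounding* $\bar p$ of $p$ has $\bar p_i=\mathbb 1\{p_i>1/2\}$. We ask four questions.

1. **Few traces:** Is the rounded maximizer close to the input when $t$ is a constant?
2. **Many traces:** How many traces make it equal to the input?
3. **Tightness:** When is the maximizer itself binary, as it can be taken to be for $t=1$?
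4. **Local maxima:** Can $\mathbf L_t$ have local maxima that round to wrong strings?

**Contributions.** Throughout, $c,C>0$ depend only on $\delta$ and may change from line to line. We write $D_x$ for the law of a trace of $x$, and $d_E(x,z)$ for $n$ minus the length of a longest common subsequence. We put $\Delta(x)=\min_{z\ne x}d_{TV}(D_x,D_z)$, the minimum being over $z\in\{0,1\}^n$. The traces form one infinite sequence, so a statement can concern all $t$ at once.

- Section III answers question 1.

**Theorem 1.** *Let $X$ be uniform on $\{0,1\}^n$ and fix $t$. With probability $1-e^{-\Omega(n)}$, every maximizer $p$ satisfies*
$$\|p-\bar p\|_1+d_E(\bar p,X)\le Ct^{-c}n .$$
*The constant in $\Omega(n)$ depends on $\delta$ and $t$.*

- Section IV answers question 2, up to polynomial factors in the worst case.

**Theorem 2.** *Let $\epsilon_t=C\sqrt{n^3\log(3t)/t}$. For every input $x$, the following holds with probability at least $1-2\cdot9^{-n}$. For all $t$ with $\epsilon_t<\Delta(x)/2$, every maximizer $p$ satisfies $\|p-x\|_1\le\epsilon_t$, and hence $\bar p=x$.*

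- Section V answers question 3 for random inputs and $\delta\neq 1/2$.

**Theorem 3.** *Let $X$ be uniform on $\{0,1\}^n$.*

*(a) If $\delta<1/2$, then with probability $1-o(1)$, $X$ is the unique maximizer for all $t\ge n^C$.*

*(b) Let $\delta>1/2$, and let $T$ be an integer with $n^4\le T\le e^{cn}$. With probability $1-o(1)$, there is a $t\in[T,T^C]$ at which no maximizer is binary. For large $n$ there is also a nonrandom $t\in[T,T^C]$ at which this happens with probability at least $c$.*

- Section VI answers question 4, using the lower bound of [5].

**Theorem 4.** *There are inputs $x\in\{0,1\}^n$ such that, with probability $1-o(1)$, for all $t\ge n^8$ the function $\mathbf L_t$ has $2^{n^{1-o(1)}}$ local maximizers with distinct roundings.*

**Tools and techniques.** Theorems 2 and 4 rest on the observation that one trace gives an unbiased estimate of $\sum_i p_i(1-p_i)$, up to a nonnegative term. Thus a fractional $p$ cannot imitate a string, even though it can imitate another fractional point. Theorem 1 rests on a test that uses *one* trace to separate a typical string from all distant strings, with exponentially small error. Theorem 3 comes from the gradient of $\log\mathbf L_t$ at the input, whose mean is governed by a greedy subsequence scan.

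**More related work.** The closest result is that of Cheng et al. [6]: *discrete* maximum likelihood is optimal in the worst case up to a factor $O(n)$ in the number of traces. Their union bound uses the separation between strings, which fails on the cube [3]. We know of no earlier guarantee for maximizers of $\mathbf L_t$ with $t>1$.

For random inputs, purpose-built algorithms achieve exact recovery [7] and approximate recovery [8] with fewer traces than our bounds require. Our results concern the estimator of [1].

We borrow several ideas. Alignment by block sums appears in [7], [8], and subword statistics are recovered by analytic continuation in [9], [10]. Greedy matching for $\delta<1/2$ is used in [11], [12]. Lemma 1 is a standard bracketing argument [13]. Jeong and Pernice [14] separate a trace of a random string from an independent random string; our Proposition 1 has to reject every distant source.

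**Paper organization.** Section II collects tools, Sections III–VI prove the four theorems, and Section VII concludes. Two auxiliary proofs are in the Appendix.

## II. Notation and Tools

**Basic notation.** Let $q=1-\delta$, $[i:j]=\{i,\dots,j\}$ and $[n]=[1:n]$. Logarithms are natural, and $a^\pm=\max(\pm a,0)$.

| Symbol | Meaning |
|---|---|
| $D_p(y)$ | $\mathbb E_{Z\sim p}D_Z(y)=\mathbf F(p,y)\,q^{\lvert y\rvert}\delta^{n-\lvert y\rvert}$ |
| $\mathbf B(x,p)$ | the Bhattacharyya coefficient $\sum_y\sqrt{D_x(y)D_p(y)}$ |
| $\mathbf V(p)$ | $\sum_ip_i(1-p_i)$ |
| $x^{\oplus\mathcal S}$ | $x$ with the positions in $\mathcal S$ flipped |

For a binary $z$, a union bound gives $d_{TV}(D_p,D_z)\le\|p-z\|_1$. We also have $\|p-\bar p\|_1\le2\mathbf V(p)$ and $d_{TV}(D_x,D_p)\le\sqrt{2(1-\mathbf B(x,p))}$.

**A uniform bound on the likelihood.** The following lemma is proved in Appendix A.

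**Lemma 1.** *For each $t$ there is a map $p\mapsto\tilde p$ on $[0,1]^n$, with $\|p-\tilde p\|_\infty\le1/t$, such that the following holds for every input $x$. With probability at least $1-2\cdot9^{-n}$, for all $t$ and $p$,*
$$\mathbf L_t(p)\le(3t)^{7n}\,\mathbf B(x,\tilde p)^{2t}\,\mathbf L_t(x).$$

On this event, every maximizer $p$ satisfies
$$\mathbf B(x,\tilde p)\ge e^{-\kappa_t},\qquad \kappa_t=4n\log(3t)/t.\tag{1}$$

**A variance inequality.**

**Lemma 2.** *For all $x\in\{0,1\}^n$ and $p\in[0,1]^n$, we have $\mathbf V(p)\le Cn\sqrt{1-\mathbf B(x,p)}$.*

*Proof.* Let $k$ be the number of ones in $x$, let $W$ be the number of ones in a trace, and put $\phi=(W-qk)^2-\delta W$. If the source has $k'$ ones, then $W\sim\mathrm{Bin}(k',q)$ and $\phi$ has mean $q^2(k'-k)^2$. So $\phi$ has mean $0$ under $D_x$ and mean $q^2\mu$ under $D_p$, where
$$\mu=\mathbf V(p)+\Big(\sum_ip_i-k\Big)^2.$$

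Under $D_p$, $W$ is a sum of $n$ independent Bernoulli variables, and its mean is within $\sqrt\mu$ of $qk$. Hence $\phi$ has second moment $O(n^2+\mu^2)$ under $D_p$, and $O(n^2)$ under $D_x$.

Put $h=\sqrt{1-\mathbf B(x,p)}$. Factoring $D_p-D_x=(\sqrt{D_p}-\sqrt{D_x})(\sqrt{D_p}+\sqrt{D_x})$ and applying Cauchy–Schwarz gives $q^2\mu\le C_0h(n+\mu)$ for an absolute constant $C_0$. If $C_0h\le q^2/2$, then $\mathbf V(p)\le\mu\le2C_0nh/q^2$. Otherwise the same bound follows from $\mathbf V(p)\le n$. ∎

**Undoing deletions locally.** The next lemma is a version of the subword estimators of [9], [10]. It is proved in Appendix B.

**Lemma 3.** *For $m\ge1$ and $0<\theta\le1/2$ there are $R,G\le(2^m/\theta)^C$ with the following property. For every $f:\{0,1\}^m\to[0,1]$ there is a $g:\{0,1\}^R\to[-G,G]$ such that, for every infinite string $z$ with trace $Y$,*
$$|\mathbb E\,g(Y_{[1:R]})-f(z_{[1:m]})|\le\theta.$$

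## III. Rounding with a constant number of traces

### A. Testing the input with one trace

**Proposition 1.** *Let $N=b^3$ for an integer $b\ge C$, let $\gamma=N^{-C}$, and let $n$ be sufficiently large. For all but a fraction $e^{-\gamma n}$ of the strings $x\in\{0,1\}^n$, there is a set $\mathcal A$ of traces such that $D_x(\mathcal A)\ge1-e^{-\gamma n}$ and*
$$D_z(\mathcal A)\le e^{-\gamma n}\quad\text{for all }z\in\{0,1\}^n\text{ with }d_E(x,z)>Cn/N.$$

The test uses the recent past of the trace to locate itself in $x$. It then uses Lemma 3 to check that the next few *source* symbols agree with $x$ there.

*Proof.* Put $\theta=N^{-2}$, $H=\lceil2N/q\rceil$, $J=\lfloor q(1-1/N)n\rfloor$ and $\mathcal J=[N:J]$. Choose $k=O(\log N)$ with $\delta^k+N^32^{-k}\le\theta/4$. Let $R,G\le N^{O(1)}$ be given by Lemma 3 with $m=2k$. Let $\ell=N^{C_1}$ for a large integer $C_1=C_1(\delta)$, fixed in Step 2. Call an event *overwhelming* if it fails with probability at most $\exp(-n/N^{O(1)})$.

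Extend a uniform $X$ in both directions by independent fair bits, and run the channel on all positive positions. Let $s_1<s_2<\cdots$ be the retained positions, with $s_0=0$, so that $y_j=X_{s_j}$. The gaps $s_{j+1}-s_j$ are i.i.d. geometric with mean $1/q$.

**Step 1: Locating a trace index.** Take $j\in\mathcal J$, $a\in\mathbb Z$ and $h\in[b]$. Define

- $\sigma_h$ as the sign of $\sum(2y_i-1)$ over $j-hb^2<i\le j-(h-1)b^2$;
- $\sigma'_h$ as the sign of $\sum(2X_v-1)$ over $a-hb^2/q<v\le a-(h-1)b^2/q$.

The sign of $0$ is $0$. Say that $j$ *matches* $a$ if $\sum_h\sigma_h\sigma'_h\ge c_0b$, where $c_0=c_0(\delta)>0$ is chosen below. Call $j$ *regular* if:

1. $j$ matches $s_j$, and matches no $a$ with $H<|a-s_j|\le\ell$;
2. $s_{j+1}-s_j\le k$;
3. the words $X_{[a+1:a+k]}$ with $|a-s_j|\le2H$ are distinct.

By Bernstein's inequality, except with probability $2Ne^{-cb}$ we have $|s_j-s_{j-i}-i/q|\le b^2/4$ for all $i\le N$. Condition on such gaps.

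For $a=s_j$, the two sums defining $\sigma_h$ and $\sigma_h'$ share at least $b^2/3$ bits of $X$. Their correlation is therefore at least $\sqrt q/5$. By the bivariate central limit theorem, $\mathbb E\sigma_h\sigma_h'\ge2c_0$ for a suitable $c_0$ and all large $b$. Terms whose indices $h$ have the same parity use disjoint bits. By Hoeffding's inequality, $j$ matches $s_j$ except with probability $2e^{-cb}$.

For $|a-s_j|>H$, all $2b$ sums use disjoint bits. The products are then independent with mean zero, so a match has probability at most $e^{-cb}$.

Two distinct windows of length $k$, overlapping or not, agree with probability $2^{-k}$. Altogether, for large $b$, the index $j$ is irregular with probability at most
$$O(\ell e^{-cb})+\delta^k+(4H+1)^22^{-k}\le\theta/2.$$

Regularity of $j$ involves only the gaps with indices in $(j-N,j]$, the bits $X_{s_i}$ with those indices, and the bits within $2\ell$ of $s_j$. Since $|s_j-s_{j'}|\ge|j-j'|$, these events are independent along each residue class modulo $5\ell$. Hoeffding's inequality on each class shows that, overwhelmingly, at most $\theta n$ indices are irregular.

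**Step 2: The statistics.** A *guess* is a nondecreasing sequence $\alpha=(\alpha_j)_{j\in\mathcal J}$ with values in $[\lceil n/\ell\rceil]$. There are $\exp(O(n\log\ell/\ell))$ guesses.

Define $f_j^\alpha:\{0,1\}^{2k}\to\{0,1\}$ as follows. Set $f_j^\alpha(w)=0$ exactly when $w=X_{[a+1:a+2k]}$ for some $a$ such that $\lceil a/\ell\rceil=\alpha_j$ and $j$ matches $a$. This function depends on the trace only through $y_{[1:j]}$. Let $g_j^\alpha$ be the function that Lemma 3 assigns to it, and put
$$\Phi^\alpha(y)=\sum_{j\in\mathcal J}g_j^\alpha(y_{[j+1:j+R]}).$$

Fix $X$, and let $y$ be a trace of any fixed infinite source $z$, with retained positions $u_1<u_2<\cdots$. Given $u_1,\dots,u_j$, the rest of $y$ is a trace of the part of $z$ after $u_j$. So the $j$th term of $\Phi^\alpha$ has conditional mean within $\theta$ of $f_j^\alpha(z_{[u_j+1:u_j+2k]})$.

Along each residue class modulo $R$, the centered terms are martingale differences bounded by $2G$. By Azuma's inequality,
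$$\Big|\Phi^\alpha(y)-\sum_{j\in\mathcal J}f_j^\alpha(z_{[u_j+1:u_j+2k]})\Big|\le2\theta n\tag{2}$$
fails with probability at most $2R\exp(-c\theta^2n/(RG^2))$. Choose $C_1$ so large that a union bound over the guesses loses at most half of this exponent. Then, overwhelmingly, (2) holds for all $\alpha$.

**Step 3: The set $\mathcal A$.** Call the pattern $s$ *good* for $X$ if:

- (2) holds for all $\alpha$, with $(z,u)=(X,s)$;
- at most $\theta n$ indices are irregular;
- $s_{J+R}\le n$;
- $\sum_{j\in\mathcal J}\min(s_{j+1}-s_j,k)\ge n-2n/N$.

The last two conditions are overwhelming by Hoeffding's inequality. For a suitable $\gamma=N^{-C}$, the pattern is thus good with probability at least $1-e^{-2\gamma n}$. By Markov's inequality, except for a set of $X$ of probability $e^{-\gamma n}$, it is good with conditional probability at least $1-e^{-\gamma n}$.

Fix such an $X$, and put $x=X_{[1:n]}$. Let $\mathcal A$ consist of the traces of $x$ produced by good patterns. Then $D_x(\mathcal A)\ge1-e^{-\gamma n}$.

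**Step 4: Sources that pass the test are close to $x$.** Suppose that $D_z(\mathcal A)>e^{-\gamma n}$, and extend $z$ by zeros. Overwhelmingly, a pattern $u$ satisfies (2) for all $\alpha$ and has at most $\theta n$ gaps larger than $k$ with indices in $\mathcal J$. So, with $\gamma$ small enough, some $y\in\mathcal A$ arises from $z$ by such a pattern $u$, and from $x$ by a good pattern $s$. Note that $|y|\ge J+R$.

Take $\alpha_j=\lceil s_j/\ell\rceil$. For regular $j$ we have $f_j^\alpha(X_{[s_j+1:s_j+2k]})=0$. Applying (2) to both patterns gives
$$\sum_{j\in\mathcal J}f_j^\alpha(z_{[u_j+1:u_j+2k]})\le5\theta n .$$
Hence all but $7\theta n$ indices $j\in\mathcal J$ are *clean*, meaning that $j$ is regular, $u_{j+1}-u_j\le k$, and
$$z_{[u_j+1:u_j+2k]}=X_{[a_j+1:a_j+2k]}\quad\text{for some }a_j\text{ with }|a_j-s_j|\le H.$$
The bound on $a_j$ comes from condition 1 of regularity.

Suppose that $j$ and $j+1$ are clean. The $k$ symbols of $z$ that follow $u_{j+1}$ occur in $X$ both after $a_j+u_{j+1}-u_j$ and after $a_{j+1}$. Both positions are within $H+k\le 2H$ of $s_j$, so condition 3 shows that they are equal.

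Therefore, on a maximal run $[j:j']$ of clean indices, $z_{[u_j+1:u_{j'}]}=X_{[a_j+1:a_{j'}]}$. This word contains $x_{[s_j+H+1:s_{j'}-H]}$. Different runs give disjoint pieces, in the same order in $x$ and in $z$. There are at most $7\theta n+1$ runs, and at most $14\theta n+1$ gaps do not lie inside a run. So $x$ and $z$ have a common subsequence of length at least
$$n-2n/N-(14\theta n+1)(k+2H)\ge n-Cn/N.\qquad∎$$

### B. Proof of Theorem 1

The claim is trivial for bounded $t$, after enlarging $C$. Otherwise, let $N$ be the largest cube for which $\gamma=N^{-C}$ satisfies $\kappa_t\le\gamma n/4$. Then $N\ge ct^c$. Assume that (1) holds and that $X$ has a set $\mathcal A$ as in Proposition 1.

Let $p$ be a maximizer, and let $\mathcal K=\{z:d_E(X,z)\le Cn/N\}$. By Cauchy–Schwarz,
$$e^{-\gamma n/4}\le\mathbf B(X,\tilde p)\le\sqrt{D_X(\mathcal A^c)}+\sqrt{D_{\tilde p}(\mathcal A)}\le2e^{-\gamma n/2}+\sqrt{\Pr\nolimits_{Z\sim\tilde p}(Z\in\mathcal K)}.$$
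For large $n$, some $z\in\mathcal K$ therefore has $\Pr(Z=z)\ge e^{-\gamma n}/|\mathcal K|$. On the other hand,
$$\Pr(Z=z)=\prod_i(1-|\tilde p_i-z_i|)\le e^{-\|\tilde p-z\|_1}.$$

Counting deletions and insertions gives $\log|\mathcal K|=O(n\log N/N)$. Hence
$$\|p-z\|_1\le n/t+\gamma n+\log|\mathcal K|\le Ct^{-c}n.$$
Finally, $\|p-\bar p\|_1\le\|p-z\|_1$ and $d_E(\bar p,X)\le2\|p-z\|_1+Cn/N$. ∎

## IV. Rounding for exact reconstruction

*Proof of Theorem 2.* Work on the event of Lemma 1. Let $p$ be a maximizer, and let $z$ be the rounding of $\tilde p$. By (1), $1-\mathbf B(x,\tilde p)\le\kappa_t$. Lemma 2 then gives
$$\|\tilde p-z\|_1\le2\mathbf V(\tilde p)\le Cn\sqrt{\kappa_t}.$$
Consequently,
$$d_{TV}(D_x,D_z)\le\sqrt{2\kappa_t}+\|\tilde p-z\|_1\le\epsilon_t<\Delta(x),$$
provided the constant in $\epsilon_t$ is large enough. This forces $z=x$. Hence $\|p-x\|_1\le n/t+Cn\sqrt{\kappa_t}\le\epsilon_t<1/2$. ∎

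**Corollary 1.** *(a) If some algorithm recovers every input from $T$ traces with probability at least $2/3$, then rounding a maximizer recovers any given input from $O(n^3T^2\log(2nT))$ traces with probability at least $1-2\cdot9^{-n}$. By [4], this number can be taken to be $\exp((\log n)^{O(1)})$.*

*(b) For uniform $X$, we have $\Delta(X)\ge n^{-o(1)}$ with probability $1-o(1)$. Hence $n^{3+o(1)}$ traces suffice.*

*Proof.* Fix an algorithm that uses $T$ traces. Call a string *easy* if the algorithm recovers it with probability at least $2/3$. Distinct easy strings $x,z$ satisfy $1/3\le T\,d_{TV}(D_x,D_z)$. Together with Theorem 2, this proves (a).

For (b), Holden et al. [7] recover a uniform string with probability $1-o(1)$ from $T=\exp(O(\log^{1/3}n))$ traces. So all but $o(2^n)$ strings are easy. An easy $x$ with $\Delta(x)<1/(6T)$ has a neighbor $z\neq x$ at total variation distance less than $1/(6T)$. This $z$ is not easy, and by the triangle inequality it is such a neighbor of no other easy string. Hence there are only $o(2^n)$ such $x$. ∎

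## V. Tightness of the relaxation

For a subsequence $y$ of $X$, put
$$\Lambda_{\mathcal S}(y)=\binom{X^{\oplus\mathcal S}}y\Big/\binom Xy,\qquad\Lambda_i=\Lambda_{\{i\}}.$$
Let $\mathbb E_X$ denote expectation over a trace of a fixed $X$, and let $\mathbb E$ also average over $X$. Then $\mathbb E_X\Lambda_{\mathcal S}$ is the probability that a trace of $X^{\oplus\mathcal S}$ is a subsequence of $X$. In particular, it is at most $1$.

Since $\mathbf F$ is affine in each coordinate, the derivative of $\log\mathbf L_t$ at $X$ towards $X^{\oplus\{i\}}$ equals
$$\sum_{j\le t}(\Lambda_i(Y^j)-1).\tag{3}$$
This is a random walk in $t$. Tightness depends on how negative its drift is.

### A. The drift

**Lemma 4.** *Let $X$ be uniform, $i\in[n]$, $K\ge1$ and $M=2^{2K+1}$.*

*(a) If $\delta<1/2$, then $\mathbb E(\Lambda_i-M)^+\le Ce^{-cK}$. Moreover, $\mathbb E_X\Lambda_i\le1-q^{2K+1}/2$ with probability at least $1-Ce^{-cK}$ over $X$.*

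*(b) If $\delta>1/2$ and $K<n$, then $\mathbb E\min(\Lambda_n,M)\ge1-e^{-cK}$.*

*Proof.* Let $Z=X^{\oplus\{i\}}$, which is also uniform. Let $Y$ be a trace of $Z$, with retention indicators $r_u$. Put $\mathcal I=[i-K:i+K]\cap[n]$. Let $\mathcal E$ be the event that $Y$ is a subsequence of $X$. Let $\mathcal E'\subseteq\mathcal E$ be the event that the part of $Y$ coming from $\mathcal I$ is a subsequence of $X_{\mathcal I}$.

On $\mathcal E'$, we can alter the retention pattern inside $\mathcal I$ so that it produces the same trace from $X$. This map preserves the probability of a pattern and is at most $M$-to-one. So $\Pr(\mathcal E',Y=y\mid X)\le\min(D_Z(y),MD_X(y))$. Summing over $y$ gives
$$\Pr(\mathcal E'\mid X)\le\mathbb E_X\min(\Lambda_i,M)\le\mathbb E_X\Lambda_i=\Pr(\mathcal E\mid X).\tag{4}$$

**The greedy scan.** Embed $Y$ in $Z$ by reading $Z$ from the left and matching each trace symbol as early as possible. When the scan reads position $u$, it is seeking a symbol that came from some position $s\ge u$.

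If $s=u$, the match is certain, and we call $u$ *left-pinned*. Position $0$ also counts as left-pinned. If $s>u$, the scan asks whether $Z_u=Z_s$.

Fix $r$. A prescribed sequence of answers determines the pairs $(u,s)$, and specifies each queried $Z_u$ in terms of a later bit. A sequence of $m$ answers thus has probability $2^{-m}$. We may therefore take the answer at $u$ to be $\xi_u$, where the $\xi_u$ are fair bits, independent of each other and of $r$.

Define *right-pinned* positions by the mirror-image scan, with $n+1$ right-pinned.

**Part (a).** Suppose that $v$ is the last left-pinned position before $i$. Every symbol retained in $[v+1:i-1]$ is then matched in that interval by a positive answer. Hence
$$\sum_{v<u<i}r_u\le\sum_{v<u<i}\xi_u .$$
As $q>1/2$, this has probability at most $e^{-c(i-1-v)}$. We sum over $v<i-K$ and argue symmetrically on the right. Except with probability $Ce^{-cK}$, there are then a left-pinned $v\in[i-K:i-1]$ and a right-pinned $w\in[i+1:i+K]$. The same bound holds if we condition on $r_u=1$ for all $u\in\mathcal I$.

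When $v$ and $w$ exist, $\mathcal E$ implies $\mathcal E'$. Indeed, $X$ and $Z$ agree before $i$, so every embedding of $Y$ in $X$ places the symbol from $v$ at a position at least $v$. Likewise, it places the symbol from $w$ at a position at most $w$. The symbols in between therefore embed in $X_{[v+1:w-1]}$. The other symbols from $\mathcal I$ can keep their own positions.

Thus $\Pr(\mathcal E\setminus\mathcal E')\le Ce^{-cK}$, and (4) gives the first claim.

If all of $\mathcal I$ is retained, then $\mathcal E'$ fails, so $\mathcal E$ has conditional probability at most $Ce^{-cK}$. By Markov's inequality, this conditional probability given $X$ is at most $1/2$, except for a fraction $Ce^{-cK}$ of the strings $X$. All of $\mathcal I$ is retained with probability at least $q^{2K+1}$, which gives the second claim.

**Part (b).** Take $i=n$, and run the scan on $Z_{\mathcal I}$ alone. The strings $X$ and $Z$ agree on the first $K$ positions of $\mathcal I$. If $\mathcal E'$ fails, the scan is unfinished after these positions, and each of them with $\xi_u=1$ has produced a match. Summing over these $K$ positions, we get $\sum\xi_u\le\sum r_u$. As $q<1/2$, this has probability at most $e^{-cK}$. Now apply (4). ∎

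### B. Proof of Theorem 3(a)

Write $\bar\Lambda_{\mathcal S}=\frac1t\sum_{j\le t}\Lambda_{\mathcal S}(Y^j)$. Conditionally on $X$, we will use the maximal inequality for i.i.d. variables $U_j\ge0$:
$$\Pr\Big(\sup_t\tfrac1t\textstyle\sum_{j\le t}U_j\ge a\Big)\le\mathbb EU_1/a.$$

Apply Lemma 4(a) with $K=O(\log n)$. With probability $1-o(1)$, we have $\mathbb E_X\Lambda_i\le1-\eta$ for all $i$, where $\eta\ge n^{-C}$ is nonrandom. Apply the lemma again with a larger $K=O(\log n)$. This gives $M\le n^C$ with $\mathbb E(\Lambda_i-M)^+\le\eta/n^2$.

By the maximal inequality, with probability $1-O(1/n)$ the empirical mean of $(\Lambda_i-M)^+$ is at most $\eta/4$ for all $i$ and $t$. By Hoeffding's inequality, with probability $1-o(1)$ the empirical mean of $\min(\Lambda_i,M)$ is at most $1-3\eta/4$ for all $i$ and all $t\ge nM^2/\eta^2$.

We also have $\sum_{\mathcal S}n^{-|\mathcal S|}\mathbb E_X\Lambda_{\mathcal S}\le e$, and we apply the maximal inequality once more. With probability $1-o(1)$, for all $t\ge n^C$,
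$$\bar\Lambda_i\le1-\eta/2\ \text{ for all }i,\qquad\sum_{\mathcal S\subseteq[n]}n^{-|\mathcal S|}\bar\Lambda_{\mathcal S}\le n.\tag{5}$$

Let $p$ be a maximizer, and put $\omega=\|p-X\|_1$. By Theorem 2 and Corollary 1(b), after enlarging $C$ we may assume that $\omega\le\eta/(8n^3)$.

Let $\pi_{\mathcal S}=\Pr_{Z\sim p}(Z=X^{\oplus\mathcal S})$. Then $\pi_{\mathcal S}\le\omega^{|\mathcal S|}$ and $\sum_i\pi_{\{i\}}\ge\omega(1-\omega)$. The AM–GM inequality and (5) give
$$1\le\Big(\frac{\mathbf L_t(p)}{\mathbf L_t(X)}\Big)^{1/t}\le\sum_{\mathcal S}\pi_{\mathcal S}\bar\Lambda_{\mathcal S}\le1-\frac\eta2\omega(1-\omega)+n^3\omega^2\le1-\frac{\eta\omega}8 .$$
Hence $\omega=0$. ∎

### C. Proof of Theorem 3(b)

By Theorem 2 and Corollary 1(b), with probability $1-o(1)$ all maximizers round to $X$ for all $t\ge n^4$. On this event, no maximizer is binary whenever (3) is positive. We show that this happens for $i=n$.

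**Step 1: A bounded walk with small drift.** Put $\eta=T^{-2}$. Choose $K=O(\log T)$ so that the term $e^{-cK}$ in Lemma 4(b) is at most $T^{-3}$. Then $M\le T^{O(1)}$, and $K<n$ because $T\le e^{cn}$. By Markov's inequality, $\mathbb E_X\min(\Lambda_n,M)\ge1-\eta$ with probability at least $1-1/T$. Fix such an $X$.

Choose $a\in(0,1]$ so that $\zeta=a\min(\Lambda_n,M)-1$ has mean exactly $-\eta$. The walk $W_t=\sum_{j\le t}\zeta(Y^j)$ is a lower bound for (3), and its steps lie in $[-1,M-1]$. Moreover,
$$\mathbb E_X\zeta^-\ge\mathbb E_X(1-\Lambda_n)^+=d_{TV}(D_X,D_{X^{\oplus\{n\}}})\ge q.$$
The last inequality holds because the probabilities that the trace ends in the symbol $X_n$ differ by $q$. By Hoeffding's inequality, for a large enough $C$,
$$\sum_{t>T^C}\Pr(W_t>0)\le\sum_{t>T^C}e^{-2t\eta^2/M^2}=o(1).\tag{6}$$

**Step 2: The walk becomes positive after time $T$.** The variable $\Sigma=\sup_{t\ge0}W_t$ is integrable. It has the same law as $(\Sigma+\zeta)^+$, where $\zeta$ is an independent step. Put $Q=(\Sigma+\zeta)^-\in[0,1]$. Taking means gives $\mathbb E_XQ=\eta$, and therefore
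$$\Pr(\Sigma=0)\le\eta/q.\tag{7}$$

For $0<\theta\le1$, take means in the identity $e^{-\theta(\Sigma+\zeta)}=e^{-\theta(\Sigma+\zeta)^+}+e^{\theta Q}-1$. This gives
$$\mathbb E_Xe^{-\theta\Sigma}\,(\mathbb E_Xe^{-\theta\zeta}-1)\le2\theta\eta.$$
Since $e^{-u}\ge1-u+(u^-)^2/2$, the second factor is at least $\theta^2q^2/2$. Taking $\theta=1/T$ yields
$$\Pr(\Sigma\le T)\le4eT\eta/q^2=O(1/T).$$

Now $W_T\ge-T$, and the walk after time $T$ is an independent copy. So with probability $1-O(1/T)$ we have $W_t>0$ for some $t>T$. By (6), we may also require $t\le T^C$. This proves the first assertion.

**Step 3: A nonrandom time.** The Sparre Andersen formula [15, Ch. XII.7] states that
$$\Pr(\Sigma=0)=\exp\Big(-\sum_{t\ge1}\Pr(W_t>0)/t\Big).$$
By (7), the sum is at least $2\log T-O(1)$. The terms with $t\le T$ contribute at most $1+\log T$. Using (6),
$$\sum_{T<t\le T^C}\Pr(W_t>0)/t\ge\log T-O(1).$$

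We average over $X$ and use $\sum_{T<t\le T^C}1/t\le(C-1)\log T$. For large $n$, there is then a $t$ in this range at which (3) is positive with probability at least $1/C$. ∎

## VI. Spurious local maxima

**Proposition 2.** *For every input $x$, the following holds with probability $1-o(1)$, uniformly in $x$. For all $t\ge n^8$ and all strings $z\in\{0,1\}^n$ with $d_{TV}(D_x,D_z)\le n^{-4}$, some local maximizer of $\mathbf L_t$ rounds to $z$.*

*Proof.* Consider the points $p$ of the cube with $\|p-z\|_1\le1/4$. We show that one of them beats every point with $\|p-z\|_1=1/4$. The maximum over this compact set is then a local maximum on the cube, and it rounds to $z$.

If $\|p-z\|_1=1/4$, then $\mathbf V(p)\ge3/16$, so $\mathbf V(\tilde p)\ge1/8$. Lemma 2 gives $\mathbf B(x,\tilde p)\le1-c_1/n^2$ for some $c_1=c_1(\delta)>0$. By Lemma 1, for large $n$,
$$\tfrac1t\log(\mathbf L_t(x)/\mathbf L_t(p))\ge c_1/n^2 .$$

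Now take $p^*=z+n^{-5}(x-z)$. Then $d_{TV}(D_x,D_{p^*})\le2n^{-4}$ and $D_{p^*}\ge n^{-5n}D_x$. So $U=(\log(D_x/D_{p^*}))^+$ is at most $5n\log n$. Under $D_x$, the mean of $1-e^{-U}$ is $d_{TV}(D_x,D_{p^*})$. Since $U\le(1+U)(1-e^{-U})$, the mean of $U$ is $O(n^{-3}\log n)$.

By Hoeffding's inequality,
$$\tfrac1t\log(\mathbf L_t(x)/\mathbf L_t(p^*))<c_1/n^2$$
except with probability $\exp(-ct/(n^6\log^2n))$. A union bound over $z$ and $t\ge n^8$ finishes the proof. ∎

*Proof of Theorem 4.* By [5], for every fixed $\delta$, worst-case reconstruction at length $\ell$ requires $\ell^{\Omega(\log\log\ell)}$ traces. Theorem 2 therefore shows that some distinct $u,v\in\{0,1\}^\ell$ have $d_{TV}(D_u,D_v)\le\ell^{-\Omega(\log\log\ell)}$. Choose $\ell=n^{o(1)}$ so that this is at most $n^{-5}$.

Let $x$ consist of $\lfloor n/\ell\rfloor$ copies of $u$, padded with zeros. Replacing any subset of the copies by $v$ changes the trace law by at most $n^{-4}$ in total variation. Proposition 2 applies to all $2^{\lfloor n/\ell\rfloor}$ resulting strings. ∎

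## VII. Conclusions

For every fixed deletion probability, the rounded global maximizer of the relaxed likelihood approximates a random input from a constant number of traces. It recovers an arbitrary input from a number of traces polynomial in the optimum and in $n$. For random inputs, the relaxation becomes and stays tight after polynomially many traces when $\delta<1/2$, and needs exponentially many to do so when $\delta>1/2$.

Three questions remain open. We have not treated tightness at $\delta=1/2$. For $\delta>1/2$, we have not shown that tightness fails at *every* $t$ in the range of Theorem 3(b). Finally, Theorem 4 concerns specially chosen inputs, and does not determine the behavior of gradient ascent on random ones.

## Appendix

### A. Proof of Lemma 1

Put
$$\tilde p_i=\frac{\lceil tp_i\rceil}{\lceil tp_i\rceil+\lceil t(1-p_i)\rceil}.$$
The denominator is $t$ or $t+1$, and $\tilde p$ takes at most $(3t)^n$ values. We have $p_i\le(1+1/t)\tilde p_i$ and $1-p_i\le(1+1/t)(1-\tilde p_i)$. It follows that $|p_i-\tilde p_i|\le1/t$ and $\mathbf L_t(p)\le e^n\mathbf L_t(\tilde p)$.

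For each fixed $\tilde p$, the variable $\sqrt{\mathbf L_t(\tilde p)/\mathbf L_t(x)}$ has mean $\mathbf B(x,\tilde p)^t$. By Markov's inequality, it exceeds $(3t)^{3n}$ times its mean with probability at most $(3t)^{-3n}$. Summing over $\tilde p$ and $t$ gives at most $\sum_t(3t)^{-2n}\le2\cdot9^{-n}$. Outside this event the stated inequality holds, since $e\le3t$. ∎

### B. Proof of Lemma 3

For complex $\beta$ with $|\beta|<1$, define
$$P(\beta)=(1-\beta)^m\sum_{1\le u_1<\dots<u_m}\beta^{u_m-m}f(z_{u_1}\cdots z_{u_m}).$$
For $\beta\in[0,1)$, this is the mean of $f$ on the first $m$ symbols of a trace with deletion probability $\beta$. In particular, $P(0)=f(z_{[1:m]})$. Put $r=(1+\delta)/2$ and $A=(1+r)/(1-r)$. Then $|P|\le A^m$ on $|\beta|\le r$.

Let $\rho=\delta/r$ and $\psi(w)=r(w+\rho)/(1+\rho w)$. This map sends the closed unit disc onto $|\beta|\le r$, sends $-\rho$ to $0$, and sends $[0,1]$ onto $[\delta,r]$.

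Put $\nu=(1-\rho)/3$, and interpolate $P\circ\psi$ at the nodes $w_i=i\nu/d$ for $0\le i\le d$. Let $\lambda_i$ be the Lagrange weights for evaluation at $-\rho$. Hermite's remainder formula on the unit circle gives
$$\Big|P(0)-\sum_i\lambda_iP(\psi(w_i))\Big|\le\frac{A^m}{1-\rho}\Big(\frac{\rho+\nu}{1-\nu}\Big)^{d+1}.$$
As $\rho+2\nu<1$, this is at most $\theta/2$ for some $d=O(m+\log(1/\theta))$. The weights satisfy
$$\sum_i|\lambda_i|\le\sum_i\frac{(d/\nu)^d}{i!\,(d-i)!}\le(2e/\nu)^d=:G.$$

A trace with deletion probability $\psi(w_i)$ is obtained from $Y$ by keeping each symbol with probability $(1-\psi(w_i))/q\in[1/2,1]$. Apply this thinning to $Y_{[1:R]}$. Let $g_i(Y_{[1:R]})$ be the mean of $f$ on the first $m$ survivors, counting $0$ if fewer than $m$ survive. Then
$$|\mathbb Eg_i-P(\psi(w_i))|\le\Pr(\mathrm{Bin}(R,1/2)<m)\le\theta/(2G)$$
for some $R=O(m+\log(G/\theta))$. The function $g=\sum_i\lambda_ig_i$ has the required properties. ∎
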